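\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\x}{\bs{x}}
\newcommand{\w}{\bs{w}}
\newcommand{\z}{\bs{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rr}{\mc{R}_{\text{ratio}}}
\newcommand{\hRr}{\hat{\mc{R}}_{\text{ratio}}}
\newcommand{\yHy}{\bs{y}^T(\bs{H}^{\infty})^{-1}\bs{y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{On the Rashomon ratio of wide ReLU networks: the exponent $5/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{abstract}
The generalization of a wide two-layer ReLU network trained by gradient descent is controlled by the number $Q=\yHy$, where $\bs{H}^\infty$ is the Gram matrix of the neural tangent kernel. We ask how small the Rashomon ratio, the probability that an untrained network is already accurate, can be when only $Q$ is known. For the 0-1 loss and networks with a bias, the answer is $\exp(-Q^{5/3})$, up to a logarithmic factor in the exponent. The lower bound holds for every dimension, every sample size and every width above a polynomial in $Q$. Without a bias, the answer is $\exp(-\Theta(Q^3))$. It follows that a random network with a bias, conditioned on fitting the training set, generalizes from about $Q^{5/3}$ samples. We give a problem on which it needs that many, while gradient descent, started from the same random weights, needs $O(Q)$.

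\section{Introduction}
The Rashomon set of a classification problem collects the classifiers whose loss is at most $\gamma$, and the Rashomon ratio is the relative size of this set \cite{semenova}. Coupkova and Boutin \cite{coupkova} studied the ratio for infinite families equipped with a probability measure. Its inverse is then the expected number of random draws needed to find an accurate classifier. One of their examples is the two-layer ReLU network of width $m$ on $\mathbb{R}^d$ with Gaussian weights. They observed that, by a result of \cite{arora}, most such networks lie within distance about $\sqrt{Q}$ of the Rashomon set, where $Q=\yHy$. From this they derived a lower bound on the ratio for a Lipschitz loss \cite[Lemma 8]{coupkova}. One factor in that bound is exponential in $-Q$. Another is $1/\Gamma(dm/2+1)$, so the bound vanishes as the network grows.

This suggests a question: \emph{does $Q$ alone control the Rashomon ratio of a wide network, and if so, at what rate?} We answer it for the 0-1 loss. There are two reasons not to expect the rate $\exp(-Q)$. The matrix $\bs{H}^\infty$ describes how a network moves during training, whereas the covariance of an untrained network is a smoother kernel. Some functions are therefore easy to reach and very unlikely to be drawn. In the other direction, a classifier is unchanged when its output is multiplied by any positive function. A random network may thus classify well without resembling the trained one.

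The first part of the paper determines the rate. If the network has a bias, the Rashomon ratio at any fixed level $\gamma$ is at least $\exp(-CQ^{5/3}\ln^5Q)$, regardless of the dimension, the sample size and the (sufficiently large) width (Theorem \ref{lower}). There are problems for which it is at most $\exp(-cQ^{5/3})$ (Theorem \ref{hard_bias}). For arbitrary unit-norm inputs with no bias, the worst case is $\exp(-\Theta(Q^3))$ (Theorems \ref{lower} and \ref{hard_nobias}).

Here is an informal account of the exponent. Drawing all details of length at least $h$ in a function of complexity $Q$ costs about $Q/h^2$ in log-probability. Finer details matter in at most $Qh$ places. Near each place, a multiplier can shrink the whole function until these details become cheap, at a cost of about $Q$ per place. The total $Q/h^2+Q^2h$ is smallest at $h\approx Q^{-1/3}$. The main work is to construct the multiplier with no dependence on the dimension.

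The second part concerns the learner that draws networks until one fits the training set. Its worst-case sample complexity is $Q^{5/3}$ up to logarithms (Theorem \ref{samples}), and there is a problem on which it needs this many samples while gradient descent needs $O(Q)$ (Corollary \ref{separation}). So every problem with a polynomial guarantee in terms of $Q$ can be learned from polynomially many samples without training, but training can save a polynomial factor.

\section{Related work}
Apart from \cite{coupkova}, the closest work concerns the volume hypothesis, according to which most networks that fit the data generalize well \cite{valle,chiang}. Buzaglo et al.\ \cite{buzaglo} prove such a statement when the labels come from a narrow teacher network. Madhow and Wang \cite{madhow} extend it to deep networks with continuous weights. These bounds count parameters, and they grow with the input dimension and with the size of the student. Bernstein et al.\ \cite{bernstein} bound the probability that an infinitely wide network fits $n$ labels, with an exponent that is at least linear in $n$. Our assumption is instead the one under which gradient descent is analyzed in \cite{arora}, which lets us compare the two learners on the same problems.

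Experiments comparing the two learners appear in \cite{peleg,pakman}, and Chen and El Alaoui \cite{chen} study the comparison for linear classifiers. Alexander et al.\ \cite{alexander} prove that random guessing is worse than gradient descent for wide matrix factorizations with antisymmetric activations. We are not aware of an earlier determination of the size of the gap for ReLU networks.

Several of our tools are standard. Volume bounds from a margin go back to \cite{herbrich,langford}. Splitting a prior probability into a shift and a small-ball probability is the usual method for Gaussian processes \cite{vaart}, and Lemma \ref{volume} is a version of it for networks of finite width. The passage from volume to generalization is the PAC-Bayesian argument \cite{mcallester,buzaglo}. The different smoothness of the two kernels is described, in fixed dimension, in \cite{bietti}. We use the polynomial norm of \cite{beauzamy}, and Lemma \ref{product} is related to the row and column multiplier norms studied in \cite{clouatre}. The new ingredients are the multiplier of Lemma \ref{multiplier} and the examples of Section \ref{examples}.

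\section{Preliminaries}
\subsection{Notation}
A classification problem is a distribution $\mc{D}$ of pairs $(\x,y)$ with $\x\in\mathbb{R}^d$, $\|\x\|=1$ and $y\in\{-1,1\}$. The classifiers are the networks
\begin{align*}
f(\x)=\frac{1}{\sqrt m}\sum_{r=1}^m a_r\sigma(\w_r\cdot\x),\qquad \sigma(t)=\max(t,0).
\end{align*}
For convenience, $m$ is even throughout. Under the probability measure $\rho$, the weights $\w_r\sim\mc{N}(\bs{0},\kappa^2\bs{I})$ and the uniform signs $a_r$ are independent. The population loss is $L(f)=\Prob_{\mc D}(yf(\x)\le0)$, and $\hat L(f)$ is the corresponding average over a training set of size $n$. Neither changes when $f$ is multiplied by a positive number, so we take $\kappa=1$ in all proofs.

We say that a problem \emph{has a bias} if its inputs lie in
\begin{align*}
\mc{X}=\{\x:\|\x\|=1,\ x_d=1/\sqrt2\}.
\end{align*}
The last weight of each neuron then acts as its bias. Any two points of $\mc{X}$ have a nonnegative inner product. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

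\subsection{Rashomon ratio, complexity of a problem}
We use the anchored ratios of \cite{coupkova}. A lower bound on them is also a lower bound on the unanchored ones.

\begin{definition}[true and empirical Rashomon ratio]
For $\gamma\in(0,1)$,
\begin{align*}
\Rr(\gamma)=\rho\{f:L(f)\le\gamma\},\qquad \hRr(\gamma)=\rho\{f:\hat L(f)\le\gamma\}.
\end{align*}
\end{definition}

Two kernels are attached to the network \cite{cho,arora}. With $t=\x\cdot\x'$, they are
\begin{align*}
H(t)=\frac{t(\pi-\arccos t)}{2\pi},\qquad
K(t)=\E\,\sigma(\w\cdot\x)\sigma(\w\cdot\x')=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}.
\end{align*}
The Gram matrix of a training set is $\bs{H}^\infty_{ij}=H(\x_i\cdot\x_j)$. We write $\|\cdot\|_H$ and $\|\cdot\|_K$ for the norms of the two reproducing kernel Hilbert spaces on the sphere.

\begin{definition}[complexity]
A problem has complexity at most $Q$ if there is a function $g$ with $\|g\|_H^2\le Q$ and $yg(\x)\ge1$ almost surely.
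\end{definition}

Since $H(1)=1/2$, we always have $Q\ge2$. If $\bs{H}^\infty$ is positive-definite, then $\yHy$ is the least value of $\|g\|_H^2$ among functions with $g(\x_i)=y_i$ for all $i$. Hence the uniform distribution on a training set has complexity at most $\yHy$, and its true Rashomon ratio is $\hRr$.

\subsection*{Notes about the two norms}
A \emph{form} of degree $j$ is a homogeneous polynomial $p(\x)=\langle\bs{P},\x^{\otimes j}\rangle$. Its Bombieri norm $[p]$ is the Frobenius norm of the symmetric tensor $\bs{P}$ that represents it. Symmetrization is an orthogonal projection, so $[p]\le\|\bs{T}\|_F$ for every tensor $\bs T$ that represents $p$. In particular $[pq]\le[p][q]$. Also $|p(\x)|\le[p]$ on the sphere.

We have $H(t)=t/4+t\arcsin(t)/(2\pi)=tK'(t)$. Thus the Taylor coefficients of $H$ vanish outside $I=\{1,2,4,6,\dots\}$. For $j\in I$, the coefficient of $t^j$ is of order $j^{-3/2}$ in $H$ and of order $j^{-5/2}$ in $K$. Describing each Hilbert space by a feature map gives three facts.
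\begin{itemize}
\item[(a)] If $\|g\|_H<\infty$, then $g=\sum_{j\in I}g_j$ with forms $g_j$ of degree $j$ and $\sum_j j^{3/2}[g_j]^2\le C\|g\|_H^2$.
\item[(b)] If $g=\sum_{j\in I}g_j$, then $\|g\|_H^2\le C\sum_j j^{3/2}[g_j]^2$ and $\|g\|_K^2\le C\sum_j j^{5/2}[g_j]^2$.
\item[(c)] If $\|g\|_K\le B$, then $g(\x)=\E\,u(\w)\sigma(\w\cdot\x)$ for some $u$ with $\E u^2\le B^2$.
\end{itemize}
We write $g_{\le N}$ and $g_{>N}$ for the sums over $j\le N$ and over $j>N$.

\section{From a margin to a Rashomon ratio}
We need the following form of Bernstein's inequality.

\begin{lemma}\label{bernstein_lemma}
Let $X_r$ be at most $m$ independent variables with $\E[X_r^2e^{|X_r|/b}]\le\nu$. For $0\le t\le\sqrt m\,\nu/b$,
\begin{align*}
\Prob\Big(\Big|\frac1{\sqrt m}\sum_r(X_r-\E X_r)\Big|\ge t\Big)\le2e^{-t^2/(2\nu)}.
\end{align*}
\end{lemma}
\begin{proof}
Since $e^s\le1+s+s^2e^{|s|}/2$, we have $\E e^{\theta X_r}\le\exp(\theta\E X_r+\theta^2\nu/2)$ for $|\theta|\le1/b$. Apply Markov's inequality with $\theta=\pm t/(\nu\sqrt m)$.
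\end{proof}

The next lemma turns a margin in the norm $\|\cdot\|_K$ into a Rashomon ratio. The margin is allowed to be very small near a few points, at a logarithmic cost for each of them.

\begin{lemma}[volume from a variable margin]\label{volume}
Let $B\ge1$, $0<\zeta\le1$, $\gamma\in(0,1)$ and $\Lambda=\ln(e/\gamma)$. Let $\mc{Z}$ be a set of $M\ge1$ points in the closed unit ball. Assume that some $F$ with $\|F\|_K\le B$ satisfies
\begin{align*}
yF(\x)\ge\zeta+\dist(\x,\mc{Z})\quad\text{almost surely}.
\end{align*}
If $m\ge C\Lambda\big(B^2\zeta^{-4}+B^4\zeta^{-2}\ln(2B/\zeta)\big)$, then
\begin{align*}
\Rr(\gamma)\ge\exp\big(-CB^2\Lambda-CM\ln(2M/\zeta)\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $s=3\sqrt\Lambda$ and $U=5sB$. By (c), $5sF(\x)=\E\,u(\w)\sigma(\w\cdot\x)$ with $\E u^2\le U^2$. Put $\bar u=u\,\mathbf{1}(|u|\le\sqrt m)$ and $\bar F(\x)=\E\,\bar u(\w)\sigma(\w\cdot\x)$. Splitting the expectation according to whether $|\w\cdot\x|\le T$ gives
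\begin{align}\label{truncation}
|\bar F(\x)-5sF(\x)|\le TU^2/\sqrt m+CUe^{-T^2/8}\le s\zeta,
\end{align}
where we take $T=C\sqrt{\ln(2B/\zeta)}$ and use the assumption on $m$.

Let $\tilde\rho$ be the measure under which the neurons are independent, each with density $1+a\bar u(\w)/\sqrt m$ with respect to its original law. Then $\E_\rho(d\tilde\rho/d\rho)^2\le(1+U^2/m)^m\le e^{U^2}$. By the Cauchy--Schwarz inequality,
\begin{align}\label{change}
\Rr(\gamma)\ge e^{-U^2}\,\tilde\rho\{L\le\gamma\}^2.
\end{align}
A neuron can be sampled from $\tilde\rho$ as follows. Draw $\w$, and mark the neuron with probability $|\bar u(\w)|/\sqrt m$. Set $a=\sign\bar u(\w)$ if it is marked, and let $a$ be a uniform sign otherwise.

Split the neurons into two halves. Let $P_i$ and $N_i$ be the contributions to $f$ of the marked and the unmarked neurons in half $i$. Fix $\x$, and let $\z(\x)$ be a nearest point of $\mc{Z}$. We claim that each of the inequalities
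\begin{align}\label{good}
|P_i(\x)-\bar F(\x)/2|\le s\zeta,\qquad |N_i(\x)-N_i(\z(\x))|\le s\dist(\x,\mc{Z})
\end{align}
fails with probability at most $2e^{-s^2/2}$.

For the first, let $X_r=\mathbf{1}(r\text{ is marked})\,a_r\sigma(\w_r\cdot\x)$. Then $\E X_r=\bar F(\x)/\sqrt m$, and $\E[X_r^2e^{|X_r|}]\le\nu:=CU/\sqrt m$ by the Cauchy--Schwarz inequality. We have $s\zeta\le\sqrt m\,\nu$ and $\nu\le\zeta^2$, so Lemma \ref{bernstein_lemma} applies. For the second, the difference is a sum of independent symmetric terms of absolute value at most $|\w_r\cdot(\x-\z(\x))|/\sqrt m$. Its moment generating function is therefore at most that of a centered Gaussian with variance $\|\x-\z(\x)\|^2$. This proves the claim.

Call half $i$ \emph{good} if \eqref{good} holds outside a set of inputs of probability $\gamma/2$, and the vector $\bs{N}_i=(N_i(\z))_{\z\in\mc{Z}}$ has norm at most $2\sqrt M$. Since $4e^{-s^2/2}\le\gamma/8$ and $\E\|\bs N_i\|^2\le M$, Markov's inequality shows that a half is good with probability at least $1/2$.

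Divide $[-2\sqrt M,2\sqrt M]^M$ into $J\le(5\sqrt M/\zeta)^M$ cubes of side at most $\zeta$. Let $p_j$ be the probability that half $i$ is good and $\bs{N}_i$ lies in cube $j$. Reversing the unmarked signs in a half preserves its law and its goodness, and replaces $\bs N_i$ by $-\bs N_i$. Thus, with probability $\sum_jp_j^2\ge1/(4J)$, both halves are good and $\bs{N}_1$ and $-\bs{N}_2$ lie in the same cube. On this event $|N_1+N_2|\le\zeta$ on $\mc{Z}$. By \eqref{truncation} and \eqref{good}, outside a set of inputs of probability $\gamma$,
\begin{align*}
|f(\x)-5sF(\x)|\le3s\zeta+2s\dist(\x,\mc{Z})+\zeta<5s\,yF(\x).
\end{align*}
Hence $\tilde\rho\{L\le\gamma\}\ge1/(4J)$, and \eqref{change} gives the result.
\end{proof}

\section{Rashomon ratio of a network applied to a problem of complexity $Q$}
A function with $\|g\|_H^2\le Q$ may have $\|g\|_K=\infty$. To use Lemma \ref{volume}, we replace $g$ by a smoother function that has the same sign on the data.

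\subsection{High degrees matter only near a few points}

\begin{lemma}\label{cover}
Let $Q\ge1$, let $g=\sum_{j\ge1}g_j$ with $\sum_jj^{3/2}[g_j]^2\le Q$, and let $N\ge1$ be an integer. Then
\begin{itemize}
\item[(i)] $|g_{>N}|\le\sqrt{2Q}\,N^{-1/4}$ on the sphere,
\item[(ii)] there is a set $\mc{Z}(N)\subset\mc{X}$ of at most $64Q/\sqrt N$ points such that every $\x\in\mc{X}$ with $|g_{>N}(\x)|>1/4$ satisfies $\dist(\x,\mc{Z}(N))^2\le2\ln(64Q)/N$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\sum_{j>N}j^{-3/2}\le2/\sqrt N$, the Cauchy--Schwarz inequality gives $\sum_{j>N}[g_j]\le\sqrt{2Q}N^{-1/4}$. This proves (i).

For (ii), let $\z_1,\dots,\z_M\in\mc{X}$ be points with $|g_{>N}(\z_i)|>1/4$ and $(\z_i\cdot\z_{i'})^N\le1/(64Q)$ for $i\ne i'$. Let $s_i=\sign g_{>N}(\z_i)$. For $j>N$ we have $\|\sum_is_i\z_i^{\otimes j}\|_F^2\le M+M^2/(64Q)$. Therefore
\begin{align*}
\frac{M^2}{16}\le\Big(\sum_is_ig_{>N}(\z_i)\Big)^2\le\frac{2Q}{\sqrt N}\Big(M+\frac{M^2}{64Q}\Big)\le\frac{2QM}{\sqrt N}+\frac{M^2}{32},
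\end{align*}
so $M\le64Q/\sqrt N$. Let $\mc{Z}(N)$ be a maximal family of this kind. Each $\x$ in the statement has $(\x\cdot\z)^N>1/(64Q)$ for some $\z\in\mc{Z}(N)$. The distance bound follows from $0\le\x\cdot\z\le e^{-\|\x-\z\|^2/2}$.
\end{proof}

\subsection{A positive multiplier that makes the classifier smooth}
Our multiplier is built from sums of $M$ squares. The inequality $[pq]\le[p][q]$ would lose a factor $M$ in the squared norm of every product. The next lemma reduces this loss when the other factor has high degree.

\begin{lemma}\label{product}
Let $e_1,\dots,e_M$ be forms of degree $k\ge1$ whose symmetric tensors are orthonormal, and let $\psi=\sum_ie_i^2$. For every form $p$ of degree $j\ge1$,
\begin{align*}
[\psi p]^2\le\big(1+M\min(1,k/j)\big)[p]^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $\bs{E}_i$, $\bs{P}$ and $\bs{S}_i$ be the symmetric tensors of $e_i$, $p$ and $e_ip$. The tensor $\sum_i\bs{E}_i\otimes\bs{S}_i$ represents $\psi p$ and its terms are orthogonal. Hence $[\psi p]^2\le\sum_i[e_ip]^2$.

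Fix $i$ and let $q=\lfloor j/k\rfloor$. For $b=0,\dots,q$, let $\bs{T}_b$ be obtained from $\bs{E}_i\otimes\bs{P}$ by moving the $k$ indices of $\bs{E}_i$ to the positions $bk+1,\dots,bk+k$. Each $\bs{T}_b$ represents $e_ip$ and has norm $[p]$. For $b\ne b'$, the symmetry of $\bs{P}$ gives
\begin{align*}
\langle\bs{T}_b,\bs{T}_{b'}\rangle=\sum_{\alpha,\beta,\mu}\bs{E}_i(\alpha)\bs{P}(\beta,\mu)\bs{E}_i(\beta)\bs{P}(\alpha,\mu)=\sum_\mu\langle\bs{E}_i,\bs{P}(\cdot,\mu)\rangle^2=:\tau_i,
\end{align*}
where $\alpha,\beta$ are index strings of length $k$ and $\mu$ has length $j-k$. The average of the $\bs{T}_b$ also represents $e_ip$, so $[e_ip]^2\le[p]^2/(q+1)+\tau_i$. Bessel's inequality gives $\sum_i\tau_i\le[p]^2$. Finally, $1/(q+1)\le\min(1,k/j)$.
\end{proof}

\begin{lemma}[the multiplier]\label{multiplier}
Let $Q$ exceed a sufficiently large absolute constant and let $\lambda=\ln Q$. Let $g=g_2+g_4+\cdots$ with $\sum_jj^{3/2}[g_j]^2\le Q$. There are functions $A$, $F$ and a nonempty set $\mc{Z}$ of at most $Q^{2/3}$ points in the closed unit ball such that
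\begin{itemize}
\item[(i)] $A(\x)\ge Q^{-2/3}$ and $A(\x)\ge\dist(\x,\mc{Z})/\sqrt{8\lambda}$ on $\mc{X}$,
\item[(ii)] $|F-Ag|\le A/2$ on $\mc{X}$,
\item[(iii)] $\|F\|_K^2\le CQ^{5/3}\lambda^{10/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Set
\begin{align*}
R=\big\lceil(640\lambda\sqrt Q)^{4/3}\big\rceil,\qquad M=310\,Q/\sqrt R,\qquad N_k=R\,2^{\lfloor\log_2k\rfloor}\quad(k\ge1).
\end{align*}
Then $kR/2<N_k\le kR$. Since $Q$ is large, $R\le Q^2$ and $M+1\le Q^{2/3}$. With the sets of Lemma \ref{cover}, let
\begin{align*}
\mc{Z}_k=\bigcup_{k'\ge k}\mc{Z}(N_{k'}),\qquad\mc{Z}=\mc{Z}_1\cup\{\bs{0}\}.
\end{align*}
Summing a geometric series over the distinct values of $N_{k'}$ gives $|\mc{Z}_k|\le M/\sqrt k$. In particular, $|\mc Z|\le Q^{2/3}$, and $\mc{Z}_k$ is empty for $k>M^2$.

Regard tensors of order $k$ as vectors and let $\bs{\Sigma}_k=\sum_{\z\in\mc{Z}_k}\z^{\otimes k}(\z^{\otimes k})^T$. Let $\bs{\Pi}_k$ be the orthogonal projection onto the eigenvectors of $\bs\Sigma_k$ with eigenvalue at least $Q^{-2}$. Define
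\begin{align*}
\psi_k(\x)=\|\bs{\Pi}_k\x^{\otimes k}\|^2,\qquad v_k=1-\psi_k,\qquad
A=\sum_{k\ge1}k^{-3/2}v_k,\qquad F=\sum_{k\ge1}k^{-3/2}v_k\,g_{\le N_k}.
\end{align*}
The form $\psi_k$ is a sum of at most $M/\sqrt k$ squares as in Lemma \ref{product}. On the sphere $0\le v_k\le1$, so both series converge absolutely.

Fix $\x\in\mc{X}$ and let $r_k=\dist(\x,\mc{Z}_k)\in[0,\infty]$, which is nondecreasing in $k$. For $\z\in\mc{Z}_k$ we have $\z^{\otimes k}(\z^{\otimes k})^T\preceq\bs\Sigma_k$, hence $\|(\bs{I}-\bs{\Pi}_k)\z^{\otimes k}\|\le1/Q$. Also $\|\x^{\otimes k}-\z^{\otimes k}\|^2\le k\|\x-\z\|^2$. Therefore
\begin{align}\label{v_upper}
\sqrt{v_k(\x)}\le\min(1,\sqrt k\,r_k)+1/Q.
\end{align}
In the other direction, $\bs{\Pi}_k\preceq Q^2\bs{\Sigma}_k$ gives
\begin{align}\label{v_lower}
\psi_k(\x)\le Q^2\sum_{\z\in\mc{Z}_k}(\x\cdot\z)^{2k}\le Q^3e^{-kr_k^2}.
\end{align}

\begin{itemize}
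\item[(i)] Let $k_*$ be the least $k$ with $kr_k^2\ge4\lambda$. Then $k_*\le M^2+1$. By \eqref{v_lower}, $v_k(\x)\ge1/2$ for all $k\ge k_*$, so
\begin{align*}
A(\x)\ge\tfrac12\sum_{k\ge k_*}k^{-3/2}\ge k_*^{-1/2}\ge Q^{-2/3}.
\end{align*}
If $k\ge k_*$, then $1\le\sqrt k\,A(\x)$. If $k<k_*$, then $r_k^2\le r_{k_*-1}^2\le4\lambda/(k_*-1)\le8\lambda A(\x)^2$. In both cases
\begin{align}\label{scale}
\min(1,\sqrt k\,r_k)\le\sqrt{8\lambda k}\,A(\x).
\end{align}
For $k=1$ the left side equals $\dist(\x,\mc{Z})$, which proves (i).

\item[(ii)] We have $Ag-F=\sum_kk^{-3/2}v_k\,g_{>N_k}$. The terms with $|g_{>N_k}(\x)|\le1/4$ contribute at most $A(\x)/4$. For every other $k$, Lemma \ref{cover}(ii) gives $kr_k^2\le8\lambda/R$, so $\sqrt{v_k(\x)}\le4\sqrt{\lambda/R}$ by \eqref{v_upper}. By \eqref{v_upper} and \eqref{scale} we also have $\sqrt{v_k(\x)}\le4\sqrt{\lambda k}\,A(\x)$. Multiplying these two bounds and using Lemma \ref{cover}(i), we find that these terms contribute at most
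\begin{align*}
\sum_{k\ge1}k^{-3/2}\cdot16\lambda\sqrt{k/R}\,A(\x)\cdot2\sqrt Q\,(kR)^{-1/4}\le160\lambda\sqrt Q\,R^{-3/4}A(\x)\le A(\x)/4.
\end{align*}

\item[(iii)] Write $F=F_1-F_2$, where
\begin{align*}
F_1=\sum_jg_j\sum_{k:\,N_k\ge j}k^{-3/2},\qquad F_2=\sum_{k\le M^2}\ \sum_{j\le N_k}k^{-3/2}\psi_kg_j.
\end{align*}
All degrees that occur are even and positive, so (b) applies. In $F_1$ the inner sum involves only $k\ge j/R$, so it is at most $3\sqrt{R/j}$. Hence $\|F_1\|_K^2\le CRQ$.

For $F_2$, put $\beta_j=j^{3/4}[g_j]$, so that $\sum_j\beta_j^2\le Q$, and put $T_{kj}=(2k+j)^{5/4}k^{-3/2}[\psi_kg_j]$ for the pairs $(k,j)$ in $F_2$. By (b),
\begin{align*}
\|F_2\|_K^2\le C\sum_l\Big(\sum_{2k+j=l}T_{kj}\Big)^2.
\end{align*}
Since $M/\sqrt k\ge1$ for $k\le M^2$, Lemma \ref{product} gives
\begin{align*}
T_{kj}&\le C\sqrt{M/k}\;j^{-3/4}\beta_j&&\text{if }j\le k,\\
T_{kj}&\le Cj^{1/2}k^{-3/2}\Big(1+\sqrt{Mk^{1/2}/j}\Big)\beta_j\le C\Big(\frac{\sqrt R}{k}+\frac{\sqrt M}{k^{5/4}}\Big)\beta_j&&\text{if }k<j\le kR.
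\end{align*}
Each bound is a sequence in $k\le M^2$ times a sequence in $j$, so we can use Young's inequality $\|a*b\|_2\le\|a\|_1\|b\|_2$. In the first line, the sequence in $k$ has $\ell^2$ norm at most $C\sqrt{M\lambda}$, and the sequence in $j$ has $\ell^1$ norm at most $C\sqrt Q$. In the second line, the sequence in $k$ has $\ell^1$ norm at most $C(\lambda\sqrt R+\sqrt M)$, and the sequence in $j$ has $\ell^2$ norm at most $\sqrt Q$. Altogether
\begin{align*}
\|F\|_K^2\le CQ(R\lambda^2+M\lambda)\le CQ^{5/3}\lambda^{10/3}.
\end{align*}
\end{itemize}
\end{proof}

\subsection{A bound that depends only on $Q$}

\begin{theorem}\label{lower}
Consider a problem of complexity at most $Q$ in any dimension, and let $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] If the problem has a bias and $m\ge CQ^5\ln(e/\gamma)$, then
\begin{align*}
\Rr(\gamma)\ge\exp\big(-CQ^{5/3}\ln^5(Q)\ln(e/\gamma)\big).
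\end{align*}
\item[(ii)] With or without a bias, if $m\ge CQ^7\ln(e/\gamma)$, then
\begin{align*}
\Rr(\gamma)\ge\exp\big(-CQ^3\ln(e/\gamma)\big).
\end{align*}
\end{itemize}
For a training set with positive-definite Gram matrix, the same bounds hold for $\hRr(\gamma)$ with $Q=\yHy$.
\end{theorem}
\begin{proof}
Expand $g$ as in (a). For (i), note that $g_1(\x)=\sqrt2\,x_d\,g_1(\x)$ on $\mc{X}$. We can therefore absorb $g_1$ into $g_2$, which increases $[g_2]$ by at most $\sqrt2[g_1]$. After $Q$ is multiplied by an absolute constant, Lemma \ref{multiplier} applies. Almost surely $yF\ge A\,yg-A/2\ge A/2$, hence
\begin{align*}
y\cdot8\sqrt\lambda\,F(\x)\ge Q^{-2/3}+\dist(\x,\mc{Z}).
\end{align*}
Apply Lemma \ref{volume} to $8\sqrt\lambda F$, with $\zeta=Q^{-2/3}$, $|\mc Z|\le Q^{2/3}$ and $B^2=CQ^{5/3}\lambda^{13/3}$. The width it requires is at most $CQ^{14/3}\lambda^{10}\ln(e/\gamma)\le CQ^5\ln(e/\gamma)$.

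For (ii), take $N=\lceil CQ^2\rceil$. Lemma \ref{cover}(i) gives $|g_{>N}|\le1/2$, and (b) gives $\|g_{\le N}\|_K^2\le CNQ\le CQ^3$. Apply Lemma \ref{volume} with $F=4g_{\le N}$, $\mc{Z}=\{\bs{0}\}$ and $\zeta=1$.
\end{proof}

If $yg(\x)\ge1$ holds only with probability $1-\varepsilon$, conditioning on this event gives the same bounds for $\Rr(\varepsilon+\gamma)$.

\section{Problems with the smallest Rashomon ratio}\label{examples}
We now show that both exponents in Theorem \ref{lower} are optimal. Each example has two parts. One part forces the network to have a large slope. The other then forces it to bend sharply, which the next lemma shows to be unlikely.

\begin{lemma}\label{bend}
Fix signs $a_r$, real numbers $\beta_r$ and $\alpha\in[1/2,1]$. For independent standard Gaussians $\xi_r,\xi_r'$, let
\begin{align*}
G(\theta)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma\big(\beta_r+\alpha(\xi_r\cos\theta+\xi_r'\sin\theta)\big).
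\end{align*}
If $h,t\in(0,1]$ and $m\ge h^{-4}$, then $\Prob\big(|G(0)-\frac12G(h)-\frac12G(-h)|\ge t\big)\le2e^{-ct^2/h^3}$.
\end{lemma}
\begin{proof}
Write the second difference as $m^{-1/2}\sum_rX_r$. By rotation invariance, $\E X_r=0$. Since $\sigma$ is 1-Lipschitz and linear on each side of $0$,
\begin{align*}
|X_r|\le h^2|\xi_r|+h|\xi_r'|\,\mathbf{1}\big(|\beta_r+\alpha\xi_r\cos h|\le h|\xi_r'|\big).
\end{align*}
Given $\xi_r'$, the indicator confines $\xi_r$ to an interval of length at most $Ch|\xi_r'|$. The Gaussian density multiplied by $e^{|\xi_r|}$ is bounded, so $\E[X_r^2e^{|X_r|/h}]\le Ch^3$. Apply Lemma \ref{bernstein_lemma} with $b=h$.
\end{proof}

In both examples $h>0$ is small, and we use the odd polynomial
\begin{align*}
\chi(t)=\frac1k\sum_{i=k}^{2k-1}t^{2i+1},\qquad k=\lceil5/h^2\rceil.
\end{align*}
It satisfies $0\le\chi\le e^{-2}$ on $[0,1-h^2/5]$ and $0.9\le\chi\le1$ on $[1-2h^3,1]$.

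\subsection{Networks with a bias}

\begin{theorem}\label{hard_bias}
For every sufficiently large $Q$ there are a problem with a bias, in dimension $O(Q^{5/3})$, and a function $g$ such that $y=g(\x)$ almost surely, $\|g\|_H^2\le Q$, $\|g\|_K^2\le CQ^{5/3}$, and
\begin{align*}
\Rr(0.1)\le\exp(-cQ^{5/3})\qquad\text{for all }m\ge Q^{5/3}.
\end{align*}
\end{theorem}

\begin{proof}
Let $\eta=h^{3/2}$, $\alpha=\sqrt{1/2-2\eta^2}$, $M=\lceil h^{-2}\rceil$ and $M'=\lceil h^{-5}\rceil$. Choose orthonormal vectors $\bs{b},\bs{v},\bs{u},\bs{u}'$ and $\bs{e}_j,\bs{e}_j'$ for $j\le M+M'$, where $\bs{b}$ is the last coordinate vector. For an angle $\varphi$, put
\begin{align*}
\bs{o}=\bs{b}/\sqrt2+\eta(\bs{u}\cos\varphi+\bs{u}'\sin\varphi),\qquad
\x_j^\pm(\theta)=\bs{o}\pm\eta\bs{v}+\alpha(\bs{e}_j\cos\theta+\bs{e}_j'\sin\theta)\in\mc{X}.
\end{align*}
The data consist of two kinds of groups:
\begin{itemize}
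\item for $j\le M$, a \emph{triple}: $\x_j^-(0)$ with label $+1$, and $\x_j^+(h)$, $\x_j^+(-h)$ with label $-1$;
\item for $j>M$, a \emph{pair}: $\x_j^+(0)$ with label $+1$, and $\x_j^-(0)$ with label $-1$.
\end{itemize}
To sample from $\mc{D}$, choose $\varphi$ uniformly, choose one of the two kinds with probability $1/2$ each, and choose a point of that kind uniformly. The only purpose of $\varphi$ is to prevent repeated sample points, so that $\bs{H}^\infty$ is invertible.

We first construct $g$. Let $\bs{c}_j=(\bs{b}+\bs{e}_j)/\sqrt2$ and
\begin{align*}
g(\x)=\frac{\bs{v}\cdot\x}{\eta}+\sum_{j\le M}(\bs{e}_j\cdot\x)\big(\mu_1\sqrt2\,\bs{b}\cdot\x+\mu_2\,\chi(\bs{c}_j\cdot\x)\big).
\end{align*}
The sum vanishes on the pairs, so $g=y$ there. We have $\bs{c}_j\cdot\x_j^\pm(\theta)=t_\theta:=1/2+\alpha\cos(\theta)/\sqrt2$. Thus $g=y$ on the triples if
\begin{align*}
\alpha\big(\mu_1+\mu_2\chi(t_0)\big)=2,\qquad\alpha\cos(h)\big(\mu_1+\mu_2\chi(t_h)\big)=-2.
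\end{align*}
Since $t_0\ge1-2h^3$ and $t_h\le1-h^2/5$, this system has a solution with $|\mu_1|,|\mu_2|\le C$. By the orthogonality of the $\bs{e}_j$, each form $\sum_j(\bs{e}_j\cdot\x)(\bs{c}_j\cdot\x)^{2i+1}$ has squared norm at most $M$. So (b) gives
\begin{align*}
\|g\|_H^2\le C(\eta^{-2}+Mk^{1/2})\le C_0h^{-3},\qquad\|g\|_K^2\le C(\eta^{-2}+Mk^{3/2})\le Ch^{-5},
\end{align*}
with an absolute constant $C_0\ge1$. We take $h=(C_0/Q)^{1/3}$, so that $m\ge h^{-5}$.

Now fix $\varphi$, and let $L_\varphi$ be the loss conditional on $\varphi$. Call a group \emph{correct} if all its points are classified correctly. If $L_\varphi(f)\le1/8$, then at least a quarter of the pairs and at least a quarter of the triples are correct.

Condition on the variables $a_r$, $\w_r\cdot\bs{o}$ and $\w_r\cdot\bs{v}$ for all $r$. The values of $f$ on different groups are then independent. Outside an event of probability $2e^{-cm}$, we have $\sum_r(\w_r\cdot\bs{v})^2\le2m$, and at least $m/4$ of the numbers $\beta_r=\w_r\cdot(\bs{o}+\eta\bs{v})$ are nonnegative. We assume both, and compute conditional probabilities. Let
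\begin{align*}
V_j=f(\x_j^+(0))-f(\x_j^-(0)),\qquad S_j=f(\x_j^+(0))-\tfrac12f(\x_j^+(h))-\tfrac12f(\x_j^+(-h)).
\end{align*}
The conditional mean $\Delta$ of $V_j$ is the same for all $j$. Neuron $r$ contributes at most $2\eta|\w_r\cdot\bs{v}|/\sqrt m$ in absolute value to $V_j$. By Hoeffding's inequality and Lemma \ref{bend}, for $0<t\le1$,
\begin{align}\label{tails}
\Prob(|V_j-\Delta|\ge t)\le2e^{-ct^2/h^3},\qquad\Prob(|S_j|\ge t)\le2e^{-ct^2/h^3}.
\end{align}

Next, $f(\x_j^+(0))=m^{-1/2}\sum_ra_r\sigma(\beta_r+\alpha\xi_r)$ with independent standard Gaussians $\xi_r$. The summands have bounded centered third absolute moments. When $\beta_r\ge0$, the covariance of $\sigma(\beta_r+\alpha\xi_r)$ with $\xi_r$ is $\alpha\Prob(\beta_r+\alpha\xi_r>0)\ge\alpha/2$, so its variance is at least $\alpha^2/4$. The Berry--Esseen theorem for independent summands now gives
\begin{align}\label{anti}
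\Prob\big(0<f(\x_j^+(0))<3t\big)\le C(t+m^{-1/2})\le2^{-9},
\end{align}
where we fix $t$ to be a small absolute constant. There are two cases.
\begin{itemize}
\item Suppose $\Delta\le2t$. A correct pair has $0<f(\x_j^+(0))<V_j$. By \eqref{tails} and \eqref{anti}, this has probability at most $2^{-8}$. The probability that a quarter of the pairs are correct is at most $2^{M'}(2^{-8})^{M'/4}=2^{-M'}$.
\item Suppose $\Delta>2t$. A correct triple has $S_j>V_j$, so $S_j>t$ or $V_j<t$. By \eqref{tails}, this has probability at most $4e^{-c/h^3}$. The probability that a quarter of the triples are correct is at most $2^M(4e^{-c/h^3})^{M/4}$.
\end{itemize}
Both bounds are at most $e^{-ch^{-5}}$. Removing the conditioning, we get $\rho\{L_\varphi\le1/8\}\le3e^{-ch^{-5}}$ for every $\varphi$. If $L(f)\le0.1$, then $L_\varphi(f)\le1/8$ for at least a fifth of the angles, by Markov's inequality. Fubini's theorem gives $\Rr(0.1)\le15e^{-ch^{-5}}$, which proves the theorem.
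\end{proof}

The empirical ratio is small as well. A sample from this problem almost surely has a positive-definite Gram matrix (see the proof of Corollary \ref{separation}), and then $\yHy\le Q$. Hoeffding's inequality gives $\E\,\hRr(0.05)\le\Rr(0.1)+e^{-n/200}$, which is at most $\exp(-cQ^{5/3})$ for $n\ge Q^{5/3}$.

\subsection{Networks without a bias}
The odd part of the network is linear, so it cannot be made small in one region and left large in another. Antipodal inputs exploit this.

\begin{theorem}\label{hard_nobias}
For every sufficiently large $Q$ there are a problem and a function $g$ such that $y=g(\x)$ almost surely, $\|g\|_H^2\le Q$, and
\begin{align*}
\Rr(0.1)\le\exp(-cQ^3)\qquad\text{for all }m\ge Q^4.
\end{align*}
\end{theorem}
\begin{proof}
Let $M=\lceil h^{-3}\rceil$ and let $\bs{v},\bs{v}',\bs{e}_1,\dots,\bs{e}_M$ be orthonormal. Give probability $1/9$ to the point $-\bs{v}$ with label $+1$, and to each of the points $\x_\pm=\bs{v}\cos h\pm\bs{v}'\sin h$ with label $-1$. Spread the remaining probability uniformly over the $M$ quadruples $\{(s\bs{v}+s'\bs{e}_j)/\sqrt2:s,s'=\pm1\}$, with label $s$. Writing $t=\bs{v}\cdot\x$, let
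\begin{align*}
g(\x)=\sqrt2\,t+(2t^2-1)\big(\mu_1t^2+\mu_2\,t\chi(t)\big).
\end{align*}
Then $g=y$ on the quadruples. Since $\chi(-1)=-1$ and $0\le\chi(\cos h)\le e^{-2}$, we can choose $|\mu_1|,|\mu_2|\le C$ so that $g=y$ at the other three points. By (b), $\|g\|_H^2\le C\sqrt k\le C_0/h$ with $C_0\ge1$. Take $h=C_0/Q$.

The function $\ell(\x)=f(\x)-f(-\x)=m^{-1/2}\sum_ra_r\w_r\cdot\x$ is linear, and the numbers $\ell(\bs{e}_j)$ are independent standard Gaussians. Suppose $L(f)\le0.1$. Then the three heavy points are classified correctly, so
\begin{align*}
S:=f(\bs{v})-\tfrac12f(\x_+)-\tfrac12f(\x_-)>f(\bs{v})>\ell(\bs{v}).
\end{align*}
At least a quarter of the quadruples are also correct, and each of them gives $\ell(\bs{v})>|\ell(\bs{e}_j)|$. Hence either $S>2^{-8}$, or $|\ell(\bs{e}_j)|<2^{-8}$ for at least $M/4$ indices $j$. The first event has probability at most $2e^{-c/h^3}$ by Lemma \ref{bend}. The second has probability at most $2^M(2^{-8})^{M/4}=2^{-M}$.
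\end{proof}

\section{Advantage of training over a random choice of network}
The previous sections determine how many networks must be drawn before one is accurate. We now ask how many labels are needed. Given $n$ independent samples from $\mc{D}$, draw networks from $\rho$ until one has $\hat L=0$, and call it $\hat f$. This is the guess-and-check learner of \cite{chiang}.

\begin{theorem}\label{samples}
Let $m\ge CQ^5\ln(2n)$.
\begin{itemize}
\item[(i)] For every problem with a bias and of complexity at most $Q$, with probability at least $1-\delta$,
\begin{align*}
L(\hat f)\le\frac{CQ^{5/3}\ln^5(Q)\ln(2n)+\ln(1/\delta)}{n}.
\end{align*}
\item[(ii)] For the problem of Theorem \ref{hard_bias}, if $n\le cQ^{5/3}/\ln Q$, then $L(\hat f)>0.1$ with probability at least $1-\exp(-cQ^{5/3})$.
\end{itemize}
\end{theorem}
\begin{proof}
Given the sample, $\hat f$ has the law $\rho$ conditioned on $\hat L=0$. This event has probability $Z=\hRr(1/(2n))$.
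\begin{itemize}
\item[(i)] The empirical distribution almost surely has complexity at most $Q$. By Theorem \ref{lower}, $Z\ge e^{-T}$ with $T=CQ^{5/3}\ln^5(Q)\ln(2n)$. A fixed network with $L>\varepsilon$ fits the sample with probability at most $e^{-\varepsilon n}$. By Fubini's theorem, $\Prob(L(\hat f)>\varepsilon)\le e^{T-\varepsilon n}$.
\item[(ii)] Apply Lemma \ref{volume} to the empirical distribution, with $\mc{Z}$ equal to the set of training inputs, $\zeta=cQ^{-5/6}$, $F=\zeta g$ and $B=1$. For $n\le Q^2$ it gives $Z\ge\exp(-Cn\ln Q)$. Given the sample, the probability that $L(\hat f)\le0.1$ is therefore at most
\begin{align*}
\Rr(0.1)/Z\le\exp(-cQ^{5/3}+Cn\ln Q).
\end{align*}
\end{itemize}
\end{proof}

\subsection{Comparison with gradient descent}
We use the following result of Arora et al.\ \cite[Theorem 5.1 and Corollary 5.2]{arora}. Suppose that the smallest eigenvalue of $\bs{H}^\infty$ is at least $\lambda_0>0$ with probability at least $1-\delta/3$. Let $\kappa=O(\lambda_0\delta/n)$ and $m\ge\kappa^{-2}\,\mathrm{poly}(n,\lambda_0^{-1},\delta^{-1})$. Initialize from $\rho$, and train the first layer by gradient descent on the squared loss, with step size $\tau=O(\lambda_0/n^2)$, for $\Omega((\tau\lambda_0)^{-1}\ln(n/\delta))$ steps. Then, with probability at least $1-\delta$, the trained network satisfies
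\begin{align}\label{gd}
L(f)\le\sqrt{\frac{2\,\yHy}{n}}+C\sqrt{\frac{\ln(n/(\lambda_0\delta))}{n}}.
\end{align}

\begin{corollary}\label{separation}
Consider the problem of Theorem \ref{hard_bias}, with $CQ\le n\le cQ^{5/3}/\ln Q$ and $m\ge Q^C$. For a suitable $\kappa$, gradient descent initialized from $\rho$ achieves $L\le C\sqrt{Q/n}$ with probability at least $0.99$. For the same $\rho$ and $n$, guess-and-check has $L>0.1$ with probability at least $1-\exp(-cQ^{5/3})$.
\end{corollary}
\begin{proof}
Let $\delta=0.01$. With probability at least $1-\delta/3$, the angles $\varphi$ of the samples are pairwise at least $\delta/n^2$ apart. The inputs are then at least $Q^{-C}$ apart and have nonnegative inner products. So, for some even $N\le Q^{C}$, all off-diagonal entries of the matrix $((\x_i\cdot\x_j)^N)_{ij}$ are at most $1/(2n)$. Every term of the Taylor expansion of $\bs{H}^\infty$ is positive semidefinite, hence $\bs{H}^\infty\succeq cN^{-3/2}\bs{I}$. The same argument with a larger $N$ shows that $\bs H^\infty$ is positive-definite whenever the inputs are distinct.

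We may thus take $\lambda_0=Q^{-C}$ in \eqref{gd}. Moreover $\yHy\le\|g\|_H^2\le Q$, which gives the first statement. The second is Theorem \ref{samples}(ii), which does not depend on $\kappa$.
\end{proof}

\section{Conclusion}
Coupkova and Boutin \cite{coupkova} related the Rashomon ratio of a two-layer ReLU network to $Q=\yHy$. We showed that, for the 0-1 loss and sufficiently wide networks, this number alone bounds the ratio from below. The worst case is $\exp(-Q^{5/3+o(1)})$ with a bias and $\exp(-\Theta(Q^3))$ without one. The exponent $5/3$ also gives the worst-case sample complexity of a random network that fits the data. The volume of the Rashomon set is thus enough to explain why wide networks learn problems of low complexity, but not the rate at which gradient descent learns them.

Several questions remain. With a bias, the exponents in our two bounds differ by a factor $\ln^5Q$, and we have not tried to minimize the required width. Our examples have a dimension that grows with $Q$, and it would be interesting to know the worst case when the dimension is fixed or when the network is deep.

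\begin{thebibliography}{99}

\bibitem{alexander}
Y.~Alexander, Y.~Slutzky, Y.~Ran-Milo, and N.~Cohen.
\newblock Do neural networks need gradient descent to generalize? A theoretical study.
\newblock In {\em NeurIPS}, 2025. arXiv:2506.03931.

\bibitem{arora}
S.~Arora, S.~Du, W.~Hu, Z.~Li, and R.~Wang.
\newblock Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks.
\newblock In {\em ICML}, 2019. arXiv:1901.08584.

\bibitem{beauzamy}
B.~Beauzamy, E.~Bombieri, P.~Enflo, and H.~L. Montgomery.
\newblock Products of polynomials in many variables.
\newblock {\em Journal of Number Theory}, 36:219--245, 1990.

\bibitem{bernstein}
J.~Bernstein, A.~Farhang, and Y.~Yue.
\newblock Kernel interpolation as a Bayes point machine.
\newblock arXiv:2110.04274, 2021.

\bibitem{bietti}
A.~Bietti and F.~Bach.
\newblock Deep equals shallow for ReLU networks in kernel regimes.
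\newblock In {\em ICLR}, 2021.

\bibitem{buzaglo}
G.~Buzaglo, I.~Harel, M.~Shpigel Nacson, A.~Brutzkus, N.~Srebro, and D.~Soudry.
\newblock How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers.
\newblock In {\em ICML}, 2024.

\bibitem{chen}
A.~Y. Chen and A.~El~Alaoui.
\newblock How abundant are good interpolators?
\newblock arXiv:2606.06469, 2026.

\bibitem{chiang}
P.~Chiang, R.~Ni, D.~Y. Miller, A.~Bansal, J.~Geiping, M.~Goldblum, and T.~Goldstein.
\newblock Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent.
\newblock In {\em ICLR}, 2023.

\bibitem{cho}
Y.~Cho and L.~K. Saul.
\newblock Kernel methods for deep learning.
\newblock In {\em NIPS}, 2009.

\bibitem{clouatre}
R.~Clou\^atre and M.~Hartz.
\newblock Multipliers and operator space structure of weak product spaces.
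\newblock arXiv:1909.12883, 2019.

\bibitem{coupkova}
E.~Coupkova and M.~Boutin.
\newblock On the Rashomon ratio of infinite hypothesis sets.
\newblock arXiv:2404.17746, 2024.

\bibitem{herbrich}
R.~Herbrich and T.~Graepel.
\newblock A PAC-Bayesian margin bound for linear classifiers.
\newblock {\em IEEE Transactions on Information Theory}, 48(12):3140--3150, 2002.

\bibitem{langford}
J.~Langford and J.~Shawe-Taylor.
\newblock PAC-Bayes \& margins.
\newblock In {\em NIPS}, 2002.

\bibitem{madhow}
S.~Madhow and Y.-X. Wang.
\newblock ``Deep lifts'': Neural networks can generalize even with the dumbest optimizer.
\newblock arXiv:2610.23009, 2026.

\bibitem{mcallester}
D.~A. McAllester.
\newblock Some PAC-Bayesian theorems.
\newblock {\em Machine Learning}, 37:355--363, 1999.

\bibitem{pakman}
A.~Pakman, L.~Kreimer, and Y.~Berchenko.
\newblock Revisiting the volume hypothesis.
\newblock In {\em ICML}, 2026. arXiv:2606.31282.

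\bibitem{peleg}
A.~Peleg and M.~Hein.
\newblock Bias of stochastic gradient descent or the architecture: Disentangling the effects of overparameterization of neural networks.
\newblock In {\em ICML}, 2024.

\bibitem{semenova}
L.~Semenova, C.~Rudin, and R.~Parr.
\newblock On the existence of simpler machine learning models.
\newblock In {\em ACM Conference on Fairness, Accountability, and Transparency}, pages 1827--1858, 2022.

\bibitem{valle}
G.~Valle-P\'erez, C.~Q. Camargo, and A.~A. Louis.
\newblock Deep learning generalizes because the parameter-function map is biased towards simple functions.
\newblock In {\em ICLR}, 2019.

\bibitem{vaart}
A.~W. van~der Vaart and J.~H. van Zanten.
\newblock Rates of contraction of posterior distributions based on Gaussian process priors.
\newblock {\em Annals of Statistics}, 36(3):1435--1463, 2008.

\end{thebibliography}
\end{document}
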